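# Frozen In-Context Learners Under Regime Change: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained in-context learner handles a known regime change by clearing its context. If the change point is unknown, Bayesian model averaging evaluates one context for every candidate location. We determine how many evaluations are needed, for an arbitrary frozen model, arbitrary nonlinear tasks and many changes. Suppose that $J\le\sqrt R$ changes fall in a known interval of $R$ positions and that the model may be called $M\ge2$ times per step. The minimax excess squared loss over an oracle that is told the change points is

$$\Theta\big(\sqrt{JR/M}+J\log R\big).$$

For a general candidate set, covering numbers determine the rate within a factor $O(\log 2J)$. The lower bound allows arbitrary prompts and holds for exactly Bayesian models. We also give a method that needs no side information. With two calls per step on a sequence of length $N$, it attains $1+o(1)$ times the Bayes regret for every task prior whose regret per regime is $\omega(\log^4N)$.

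## 1 Introduction

Forecasting models are often trained once and then used on data whose law changes. For an in-context learner such as TabPFN [1], a change at a known time has a simple remedy: remove the earlier examples from the prompt. An unknown time makes this a difficult choice. An early cut leaves misleading examples in the context, and a late cut wastes useful ones.

The Bayesian solution keeps a hypothesis for every possible start of the current regime [2, 3]. With a foundation model, each hypothesis is a separate context, so one prediction may require as many model evaluations as there are candidate change points.

Dudley, Bi, Liu and Oymak [4] proposed that the complexity of in-context adaptation is governed by the available information about the change point. For one change in linear regression, they construct a transformer with one attention head per candidate. They also show experimentally that frozen models benefit from being told the change time. They prove no lower bound, and they leave multiple changes and nonlinear tasks open.

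We settle the tradeoff for frozen models, measuring complexity by the number of contexts evaluated per prediction.

**Contributions.**

1. **The complexity–information tradeoff.** We determine the minimax cost of unknown change points as a function of the candidate set and the number of calls. The bounds match up to constants for one change in any set, and for up to $\sqrt R$ changes in an interval of length $R$.
2. **A lower bound for all prompting strategies.** The bound permits adaptive, altered and invented prompts, as well as unlimited computation between calls.
3. **Bayes optimality from two calls.** One method, with no knowledge of the task prior or the change process, attains the Bayes regret with leading constant one whenever the regret per regime is $\omega(\log^4N)$.

**Related work.** Existing theory for non-stationary in-context learning treats particular task families, including drifting linear regression [5] and reinforcement learning [6]. Fast Bayesian filters prune hypotheses [2, 3] or merge parametric posteriors [7].

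The closest results are black-box reductions in online learning. Running a copy of a learner from every start time costs only $O(\log N)$ extra regret per change [8, 9]. Versions with $N^\gamma$, $O(\log N)$ or $O(\log\log N)$ copies restart the learner within a regime, and their guarantees multiply its regret [9, 10, 11]. Two queries per round give square-root interval regret for bandits [12]. Our guarantees keep coefficient one on the learner's regret with a constant number of calls. We know of no earlier matching lower bound on calls to a stationary learner.

Our aggregation step builds on Saad and Blanchard [13]. They average two sampled experts and estimate loss differences, obtaining regret of order $(K/M)\log K$ from $M$ of $K$ experts per round. We improve the expected regret to $O(K/M+\log K)$ and allow sleeping experts [14], using an implicitly normalized potential in the style of [15]. The geometric lifetimes of our experts follow [9, 10]. Our hard prior adapts Blakley's threshold secret sharing [16].

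## 2 Frozen Models Can Adapt to Regime Change with Few Calls

This section states the results and sketches the arguments. Appendix A contains the proofs. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Problem Setup

We observe $z_t=(x_t,y_t)$ for $t=1,\dots,N$, with $y_t\in[0,1]$ and $x_t$ in an arbitrary infinite input space. At most $J$ change points cut time into *regimes* $(k,k']$. The data in each regime have the law of a stretch of some stationary process. For example, they may be independent draws from any distribution. The side information is a set $\mathcal K\subseteq\{1,\dots,N-1\}$ of size $R$ that contains all change points.

A *frozen model* is any measurable map $F(D,x)\in[0,1]$ of a context $D$ and a test input $x$. Its prediction from the window starting after time $s$ is

$$F_{s,t}=F\big((z_{s+1},\dots,z_{t-1}),x_t\big).$$

The *oracle* predicts $F_{k,t}$ throughout the regime $(k,k']$.

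A *wrapper* is a randomized online predictor that knows $N$, $\mathcal K$ and $J$, and accesses $F$ only through calls. One call evaluates $F$ on one context of at most $N$ examples, at up to $N$ test inputs. The examples need not come from the data. At time $t$ the wrapper sees $x_t$, makes at most $M$ adaptive calls, predicts $\hat y_t\in[0,1]$, and then sees $y_t$. Its actions do not affect the data.

The wrapper's *excess* is its expected total squared loss minus that of the oracle. Let $\mathcal E^*$ be the infimum over wrappers of the supremum of the excess over models, change points and regimes.

Let $\mathcal N(\Delta)$ be the least number of intervals of $\Delta$ consecutive integers that cover $\mathcal K$. Define

$$\Gamma=\min_{\Delta\in\mathbb N}\Big\{J\Delta+\frac{\mathcal N(\Delta)}M\Big\}.$$

### 2.2 Main Result

Our wrapper has three components.

1. *Coarsening.* It rounds candidate change points up to a grid.
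2. *Prediction.* It samples one or two grid windows according to their scores and averages the model's answers.
3. *Probing.* It spends unused calls on other windows, and returns more often to those that predict well.

**Theorem 1 (Cost of Unknown Change Points).** *For every $\mathcal K$, every $M\ge2$ and $1\le J\le R/C$,*

$$c\big(\Gamma+J\log(R/J)\big)\ \le\ \mathcal E^*\ \le\ C\big(\Gamma+J\log R\big)\log(2J).$$

*If $\mathcal K$ is an interval, the factor $\log(2J)$ can be removed. The lower bound holds with i.i.d. examples in each regime and with $F$ the exact posterior mean of a prior whose support contains the tasks.*

For large $R$ and $J\le\sqrt R$, this gives the following rates.

| Side information | Minimax excess |
|---|---|
| Exact change points | $0$ is attained with one call |
| An interval of $R$ positions | $\Theta(\sqrt{JR/M}+J\log R)$ |
| None | $\Theta(\sqrt{JN/M}+J\log N)$ |
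| One change, among $R$ dates at least $R$ apart | $\Theta(R/M+\log R)$ |

*Proof sketch.*

*Part 1: A late start is cheap.* By stationarity, starting a window $\Delta$ steps late shifts the model's learning curve by $\Delta$. This costs at most $\Delta$ in total, however slowly the model learns. It therefore suffices to consider $\mathcal N(\Delta)$ starts.

*Part 2: Searching the starts.* We compete with the best of $K$ windows at total cost $O(K/M+\log K)$, regardless of how long they run. Windows with different lifetimes extend this to many changes.

*Part 3: The search is necessary.* We construct tasks that look like noise until the context holds enough examples from the new regime and no others. During the first $\Delta$ steps in which the oracle can predict, each call tests at most three candidates from a $\Delta$-separated set. The logarithmic term is the usual statistical cost of detection. ∎

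**Remark 1 (One evaluation per candidate).** Since $\mathcal N(\Delta)\ge R/\Delta$, we always have $\Gamma\ge2\sqrt{JR/M}$. For one change, reaching the statistical limit $O(\log R)$ therefore requires $\Omega(R/\log^2R)$ calls per step, whatever the candidate set. For general tasks and frozen models, the linear scaling proposed in [4] is thus necessary up to logarithms.

Theorem 1 concerns the hardest tasks. The next result adapts to the task at hand. For a regime $(k,k+n]$, define its *learning curve* and *learning cost* by

$$\rho(i)=\mathbb E\,(F_{k,k+i+1}-y_{k+i+1})^2,\qquad \Lambda=\sum_{i=0}^{n-1}\big(\rho(i)-\rho(n-1)\big).$$

**Theorem 2 (Adaptation to the Task).** *For $N,M\ge2$ there is a wrapper, depending only on $N$ and $M$, whose excess on every regime with a nonincreasing learning curve is at most*

$$C\Big(\sqrt{\Lambda\log^3N/M}+\log^4N\Big).$$

*The number of regimes is unrestricted.*

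Now consider the Bayesian setting. Each regime independently draws a task, meaning a distribution of $(x,y)$, from an arbitrary prior $\Pi$, and then draws i.i.d. examples. The change points have any law independent of the tasks. The frozen model is the posterior mean for a single regime, which is the minimizer of the stationary pretraining loss.

Let $f_t$ be the regression function at time $t$, and put $\mathrm{Reg}(\hat y)=\sum_t\mathbb E(\hat y_t-f_t(x_t))^2$. Bayesian model averaging (BMA) predicts $\hat y^{\rm BMA}_t=\mathbb E[y_t\mid z_{<t},x_t]$ and attains the least possible regret $\mathrm{Reg}^*$. Let $\bar J$ be the expected number of regimes.

**Corollary 3 (Approximation of BMA).**

*(a) The wrapper of Theorem 2 satisfies*

$$\sum_t\mathbb E(\hat y_t-\hat y_t^{\rm BMA})^2=\mathrm{Reg}(\hat y)-\mathrm{Reg}^*\le C\Big(\sqrt{\bar J\,\mathrm{Reg}^*\log^3N/M}+\bar J\log^4N\Big).$$

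*In particular, two calls per step give regret $(1+o(1))\mathrm{Reg}^*$ whenever $\mathrm{Reg}^*/\bar J=\omega(\log^4N)$.*

*(b) For all $M\ge2$ and $1\le J<N$ there is a law on at most $J$ change points with the following property. For every wrapper, even one that knows this law, some $\Pi$ makes the left side at least $c\sqrt{JN/M}-CJ\log N$.*

Because $\mathrm{Reg}^*\le N$, part (b) shows that the bound in (a) is optimal up to logarithmic factors.

## 3 Discussion

The value of change-point information depends on the geometry of the candidate set as well as its size. Nearby candidates can share a context, while distant ones must be searched separately. Two calls per step already give first-order Bayes optimality for sufficiently rich tasks. Reducing the remaining excess to its statistical minimum can take almost one call per candidate.

**Limitations.** The guarantees are in expectation, for bounded labels and stationary regimes, and the constants are not optimized. A factor $\log(2J)$ remains for many changes in a general candidate set. Corollary 3(a) does not give leading constant one for low-dimensional parametric tasks.

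The lower bounds count contexts presented to a frozen model. They do not bound the size of a transformer built for a known task family. A causal network that predicts after every prefix evaluates many contexts in one pass, and our model charges for each of them.

**Broader implications.** The wrappers need no sufficient statistics, likelihoods, gradients or non-stationary pretraining data. Any expected-risk guarantee for stationary in-context learning with bounded labels therefore extends to regime change, with the additive cost in Theorem 1.

## Appendix A Full Proofs

### A.1 Notation and Aggregation

Write $[n]=\{1,\dots,n\}$. A set is *$\Delta$-separated* if its points are at distance at least $\Delta$ from one another. Covering $\mathcal K$ greedily from the left gives disjoint intervals whose left endpoints form a $\Delta$-separated subset of $\mathcal K$. This cover is therefore optimal, and $\mathcal K$ has a $\Delta$-separated subset of size $\mathcal N(\Delta)$.

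An *expert* $e$ consists of a start $s$ and an interval of times after $s$ on which it is *awake*. Its loss at such a time is $\ell_{e,t}=(F_{s,t}-y_t)^2$.

**Lemma 4.** *Partition $K$ experts into groups, where group $g$ has $n_g$ members and a budget $b_g>0$. Suppose that at every time the budgets of the groups with an awake member sum to at most $M-1$. Then there is a wrapper with $M$ calls per step such that, for every data sequence, every expert $e\in g$ and every initial part $I$ of its awake interval,*

$$\sum_{t\in I}\big(\mathbb E(\hat y_t-y_t)^2-\ell_{e,t}\big)\le C\Big(\frac{n_g}{b_g}+\Big(1+\frac1{b_g}\Big)\log 2K\Big).$$

*Proof.* Split each group with $b_g>1$ into at most $\lfloor b_g\rfloor$ groups of budget $1$ and size at most $2n_g/b_g+1$. It suffices to treat the resulting case, in which all $b_g\le1$.

**Step 1: The potential.** Each expert has a score $S_e$, initially zero. For a group $g$ of size $n$, define

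$$W_g=4^{-n}\min_{\lambda>\max_{e\in g}S_e}\ \exp(\lambda)\prod_{e\in g}\frac1{1-u_e},\qquad u_e=\exp\frac{S_e-\lambda}n .$$

The logarithm of the objective is strictly convex and diverges at both ends, so there is a unique minimizer. At this minimizer put

$$p_e=\frac{u_e}{n(1-u_e)},\qquad \sigma_e=\frac1{2n(1-u_e)}=\frac12\Big(p_e+\frac1n\Big).$$

The first-order condition says that $\sum_{e\in g}p_e=1$. Hence $\sigma$ is also a probability vector, and $\sigma_eu_e=p_e/2$. Initially $u_e=1/2$ and $W_g=1$. At all times,

$$S_e\le n\log4+\log W_g. \tag{1}$$

**Step 2: The wrapper.** Set $\eta=1/256$ and suppress $t$. If no expert is awake, predict $1/2$. Otherwise give each awake expert $e\in g$ probability $\pi_e=b_gW_gp_e/Z$, where $Z$ normalizes. Draw $A\sim\pi$ and call it. Then choose one of two actions by a fair coin.

- *Mix.* Draw $A'\sim\pi$ independently, call it, and predict the average of the two answers. After seeing the label, subtract $4\eta^2b_g(\ell_A-\ell_{A'})^2$ from the score of every awake expert, where $g$ is that expert's group.
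- *Probe.* Predict the answer of $A$. Select each group $g$ that has an awake member with marginal probability $b_g$. In each selected group draw $e\sim\sigma$. If $e$ is awake, call it and, after seeing the label, add $\eta(\ell_A-\ell_e)/(2\sigma_e)$ to $S_e$.

To select the groups, place half-open intervals of lengths $b_g$ end to end in $[0,M-1)$ and take those meeting $U+\mathbb Z$, with $U$ uniform on $[0,1)$. At most $M-1$ groups are selected, so both actions use at most $M$ calls.

In the one-step calculations below, expectations are conditional on the current scores. Put $V=\mathbb E(\ell_A-\ell_{A'})^2$.

**Step 3: The total potential is a supermartingale.** We bound each new minimum by its value at the old $\lambda$.

Suppose that $e$ is probed, and write $u=u_e$ and $\gamma=\eta(\ell_A-\ell_e)$. Then $u$ becomes $u'=u\exp((1-u)\gamma)$. With $\xi=\exp(\gamma)-1$, convexity of the exponential gives

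$$1-u'\ge(1-u)(1-u\xi)>0.$$

The old $\lambda$ thus remains feasible, and

$$\frac{W_g'}{W_g}\le\frac1{1-u\xi}\le1+\frac{u\xi}{1-\xi}\le1+u(\gamma+2\gamma^2).$$

The second inequality is convexity in $u\in[0,1]$, and the third uses $|\gamma|\le1/256$. Since $\sigma_eu_e=p_e/2$, a probe action increases $\sum_gW_g$ in expectation by at most

$$\frac Z2\,\mathbb E_{A,e\sim\pi}[\gamma+2\gamma^2]=Z\eta^2V .$$

In a mix action, put $\delta=4\eta^2b_g(\ell_A-\ell_{A'})^2\le1$. Each awake member of $g$ has

$$\frac{1-u_e'}{1-u_e}=1+np_e\big(1-\exp(-\delta/n)\big)\ge1+\frac{\delta p_e}2 .$$

Let $P_g$ be the sum of $p_e$ over these members. Then $W_g'/W_g\le(1+\delta P_g/2)^{-1}\le1-\delta P_g/4$. Since $\sum_gb_gW_gP_g=Z$, the total potential decreases in expectation by at least $Z\eta^2V$.

The two actions are equally likely, so $\mathbb E\sum_gW_g\le K$ at all times.

**Step 4: Scores bound regret.** For $a,a',y\in[0,1]$,

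$$\Big(\frac{a+a'}2-y\Big)^2=\frac{(a-y)^2+(a'-y)^2}2-\frac{(a-a')^2}4,$$

and the two losses differ by at most $2|a-a'|$. Hence $\mathbb E(\hat y-y)^2\le\mathbb E\ell_A-V/32$. The expected change in the score of an awake expert $e\in g$ is

$$\frac{\eta b_g}4\big(\mathbb E\ell_A-\ell_e-8\eta V\big)\ \ge\ \frac{b_g}{1024}\big(\mathbb E(\hat y-y)^2-\ell_e\big).$$

The score is zero when $I$ begins. Sum over $I$, then apply (1) and Jensen's inequality. The regret is at most $1024(n_g\log4+\log K)/b_g$. ∎

### A.2 Proof of Theorem 1: Upper Bounds

**Step 1: Late starts.** Fix a regime $(k,k']$ and a start $s$ with $k\le s<k'$. Stationarity gives

$$\sum_{t=s+1}^{k'}\mathbb E(F_{s,t}-y_t)^2=\sum_{i=0}^{k'-s-1}\rho(i)\le\sum_{i=0}^{k'-k-1}\rho(i).$$

The right side is the oracle's expected loss. Since every loss is at most one,

$$\text{excess on }(k,k']\ \le\ (s-k)+\text{expected regret against start }s\text{ on }(s,k']. \tag{2}$$

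This also holds for $s\ge k'$, with zero regret.

**Step 2: The grid.** Let $\Delta$ attain $\Gamma$, and put

$$a=\lceil\mathcal N(\Delta)/J\rceil,\qquad H=\lceil\log_2J\rceil,\qquad G=2^Ha.$$

Take the greedy cover of $\mathcal K$ and append adjacent cells of length $\Delta$ on the right until there are $G$ cells. Let $s_1<\dots<s_G$ be their right endpoints, and set $s_i=\infty$ for $i>G$.

For $0\le h\le H$ and $i\in[G]$, create an expert $(h,i)$ with start $s_i$, awake on $(s_i,s_{i+2^ha}]$. At level $h$, group the experts into consecutive blocks of $2^ha$ indices. At most two groups per level have awake members at any time.

Add an expert with start $0$ that is always awake, in its own group of budget $(M-1)/2$. Since $G\le4R$, we have $\log2K\le C\log R$. By Lemma 4, the first regime will cost at most $C\log R$.

For any later regime $(k,k']$, let $i$ and $i'$ index the cells containing $k$ and $k'$, with $i'=G+1$ for the last regime. Assign it the least level $h$ with $2^ha\ge i'-i$. Expert $(h,i)$ then stays awake through time $k'$. The differences $i'-i$ sum to at most $G$, so

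$$\sum_{\text{later regimes}}2^h\le J+2G/a\le5J. \tag{3}$$

**Step 3: General candidate sets.** Give each grid group budget $(M-1)/(4(H+1))$, so that the budget condition holds. By (2) and Lemma 4, a regime of level $h$ has excess at most

$$\Delta+C(H+1)\big(2^ha/M+\log R\big).$$

Summing with (3) and $Ja\le\mathcal N(\Delta)+J$ proves the general bound.

**Step 4: Intervals.** If $\mathcal K$ is an interval, all cells are adjacent. At level $h$ keep only the indices divisible by $2^h$, so that each group has $a$ members. Give each such group budget $2^{-h}(M-1)/8$. The budget condition again holds.

For a regime of level $h$, round $i$ up to a multiple of $2^h$, which is at most $G$. That expert starts less than $2^h\Delta$ steps after $k$, and its awake interval does not end before $k'$. The excess on the regime is at most

$$C\,2^h\big(\Delta+a/M+\log R\big).$$

By (3), the total is at most $C(\Gamma+J\log R)$. ∎

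### A.3 Proof of Theorem 1: Lower Bound

We bound the average excess over a random instance. For each wrapper, some fixed instance then attains the bound.

**Step 1: The prior.** Fix an integer $a\le N$, a large integer $X$ and a prime $q$. Inputs are uniform on a set of $X$ points, written $[X]$. Identify the elements $j=0,\dots,q-1$ of $\mathbb F_q$ with the labels $j/(q-1)$. A uniform label has mean $1/2$ and variance $\tau\ge1/12$.

Below, $o(1)$ denotes a term that can be made arbitrarily small, uniformly over wrappers, by choosing $X$ large and then $q$ large. In particular, the inputs $x_1,\dots,x_N$ are distinct with probability $1-o(1)$.

Draw a *key* consisting of independent uniform vectors $\phi(x)\in\mathbb F_q^a$ and *masks* $\psi_n(x)\in\mathbb F_q$, for $x\in[X]$ and $n\in[a]$. Let $\phi_n(x)$ be the first $n$ coordinates of $\phi(x)$. There are two kinds of task.

- In the *noise* task, labels are independent and uniform.
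- In the *linear* task of dimension $n$ with parameter $w\in\mathbb F_q^n$, the label is $y=\langle w,\phi_n(x)\rangle+\psi_n(x)$.

The prior $\Pi$ chooses noise with probability $1/2$. Otherwise it chooses $n$ and then $w$ uniformly. Let $F$ be its posterior mean, set to $1/2$ on invalid inputs or labels. A context *fits dimension $n$* if some linear task of that dimension produces all its labels.

**Step 2: Generic keys.** With probability $1-o(1)$, the key has the following three properties.

**(G1)** For each $n$, the vectors $\phi_n(x)$ at any $n$ distinct inputs are linearly independent.

**(G2)** A context with $m$ distinct inputs fits at most one dimension $n<m$.

**(G3)** Let $O,B\subseteq[X]$ be disjoint with $|O|=n-1$, and let $v\ne0$ be orthogonal to $\phi_n(O)$. Let $Y\subseteq[X]$ meet $B$, with $|Y|>n$. If some $v'$ satisfies

$$\langle v',\phi_n(x)\rangle=\mathbf 1[x\in B]\,\langle v,\phi_n(x)\rangle\quad\text{for all }x\in Y,$$

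then $Y\subseteq O\cup B$.

The number of choices of dimensions and input sets does not depend on $q$. It therefore suffices to bound the failure probability for each choice by $O(1/q)$. For (G1), this is the standard bound for a random square matrix to be singular.

For (G2), suppose that a context fits $n<n'<m$. On $n'+1$ of its inputs, $\psi_n-\psi_{n'}$ then agrees with a linear function of $\phi_{n'}$. Such functions form a space of dimension at most $n'$, so this has probability at most $1/q$.

For (G3), fix $x_0\in Y\setminus(O\cup B)$ and condition on $\phi$ away from $x_0$. We may assume that (G1) holds there. Then $v$ is fixed up to scale. Choose $n$ points of $Y\setminus\{x_0\}$, including one in $B$. Their equations determine $v'$. By (G1), $\langle v,\phi_n(x)\rangle\ne0$ on $B$, so $v'\ne0$. The remaining equation $\langle v',\phi_n(x_0)\rangle=0$ has probability $1/q$.

**Step 3: The oracle's loss.** Fix the change points and the kind and dimension of each task, leaving the key and the parameters $w$ uniform. At time $t$, let $m$ be the number of earlier examples in the current regime. Put $\tau_t=\tau$ if the task is noise or has dimension $n>m$, and put $\tau_t=0$ otherwise.

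When $\tau_t=\tau$, (G1) and distinctness of the inputs make $y_t$ uniform given the key, the past and $x_t$. Thus every wrapper has expected loss at least $\tau_t-o(1)$ at every step.

We claim that the oracle's expected loss on each regime is at most

$$\textstyle\sum_t\tau_t+2+o(1). \tag{4}$$

A dimension $n'<m$ other than the true one fits the oracle's context with probability $o(1)$, because its masks are independent of that context. Exclude these events. Noise and all dimensions $n'\ge m$ give the labels likelihood $q^{-m}$. There are three cases.

- If $\tau_t=\tau$, only dimension $m$ can predict anything other than $1/2$, and its posterior weight is at most $1/a$. This adds at most $a^{-2}$ to the expected loss, for at most $a$ values of $m$.
- The step with $m=n$ costs at most $1$.
- If $m>n$, the true dimension has likelihood $q^{-n}$. Its posterior weight is $1-o(1)$, and it predicts exactly.

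This proves (4).

**Step 4: The wrapper's delay.**

**Lemma 5.** *Fix a time $T$ and a $\Delta$-separated set $\mathcal P$ with $|\mathcal P|\ge144M\Delta$ and $T-\mathcal P\subseteq[a]$. Suppose that a noise regime runs from a fixed time to a change point $k$, chosen uniformly from $\mathcal P$ independently of the key and all earlier regimes. Suppose that the next regime is linear of dimension $n=T-k$, with uniform $w$, and lasts through time $T+\Delta$. Then every wrapper has expected total loss at least $\Delta/24-o(1)$ on $(T,T+\Delta]$.*

*Proof.* Consider a *reference run* in which the noise continues through time $T+\Delta$. This run is independent of $k$, and its expected loss on $(T,T+\Delta]$ is at least $\Delta/12$. We couple it to the true run by keeping the data and the wrapper's randomness and changing the key. Put

$$O=\{x_{k+1},\dots,x_{T-1}\},\qquad B=\{x_T,\dots,x_{T+\Delta}\}.$$

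Assume that the inputs are distinct and that (G1) holds. The parameters consistent with the $n-1$ examples on $O$ form a line $w_0+\zeta v$. Choose $\zeta\in\mathbb F_q$ uniformly, set $w=w_0+\zeta v$, and replace the masks of dimension $n$ on $B$ by

$$\psi_n'(x_t)=y_t-\langle w,\phi_n(x_t)\rangle .$$

The original masks on $O$ are uniform, so $w$ is uniform and independent of the labels on $O\cup B$. Those labels are uniform, and the masks on $O\cup B$ now equal $y_t-\langle w,\phi_n(x_t)\rangle$. This is their joint law in the true experiment, conditional on all other variables. The coupling is therefore valid.

The two runs agree unless some call of the reference run is answered differently under the new key. An answer depends only on the masks at the inputs appearing in the call. Calls before time $T$ avoid $B$ with probability $1-o(1)$. At most $2M\Delta$ calls remain.

Fix one of them, and let $Y$ be the set of inputs in its context. We may assume that the context is valid and gives each input a single label, since otherwise its answer does not involve the key.

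If $|Y|<n$, then by (G1) the likelihood and predictions of dimension $n$ do not depend on the masks. If the context fits dimension $n$ under neither key, that dimension has weight zero in both answers. The answer can thus change in only three cases.

1. *$|Y|=n$.* This specifies one value of $k$.
2. *$|Y|>n$ and the context fits dimension $n$ under the original key.* By (G2), this holds for at most one $k$.
3. *$|Y|>n$ and the context fits dimension $n$ only under the new key.* Then $Y$ meets $B$. If the context fits for just one value of $\zeta$, the event has probability at most $1/q$. If it fits for two values, subtracting the two systems of equations and rescaling gives a vector $v'$ as in (G3). Hence $Y\subseteq\{x_{k+1},\dots,x_{k+n+\Delta}\}$. Since $|Y|>n$, the earliest time index in $Y$ lies in $(k,k+\Delta]$. That index is determined by the reference run, so at most one $k\in\mathcal P$ qualifies.

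The runs therefore differ with probability at most $6M\Delta/|\mathcal P|+o(1)\le1/24+o(1)$. The expected loss in the true run is at least $\Delta/12-\Delta/24-o(1)$. ∎

**Step 5: Many changes.** Put $a=N$, $J'=\lceil J/2\rceil$ and $\Delta=\lfloor\Gamma/(147J)\rfloor$. Suppose first that $\Delta\ge1$. The definition of $\Gamma$ gives

$$\mathcal N(\Delta)\ge M(\Gamma-J\Delta)\ge146JM\Delta .$$

From a $\Delta$-separated subset of $\mathcal K$ of this size, take $J'$ consecutive chunks of $144M\Delta+2$ points. In each chunk, use the first $144M\Delta$ points as $\mathcal P$ and the next as $T$. At the last point return to noise, except in the final chunk. Starting from noise and treating the chunks independently, this uses $2J'-1\le J$ changes.

Each chunk contains an interval $(T,T+\Delta]$ on which $\tau_t=0$ and Lemma 5 applies. By Step 3, the average excess is at least $J'(\Delta/24-4)-o(1)$. Hence

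$$\mathcal E^*\ge c\Gamma-CJ. \tag{5}$$

If $\Delta=0$, then (5) follows from $\mathcal E^*\ge0$, which holds because $F$ and the labels may be identically zero.

**Step 6: The logarithmic term.** Take two tasks with constant inputs and Bernoulli labels of means $1/4$ and $3/4$. Let $F$ be the posterior mean under the uniform prior on them. Their Bhattacharyya coefficient is $\beta=\sqrt3/2$. After $i$ examples, the wrong task has expected posterior weight at most $\beta^i$. The oracle thus loses $O(1)$ per regime against the true means $\mu_t$.

Take $J$ consecutive chunks of $\mathcal K$ of size $r=\lfloor R/J\rfloor$. Switch the mean at an independent uniform point $k_j$ of each chunk. Write $\mathbf k=(k_j)$, $\mathbf y=(y_t)$ and $\bar\mu_t=\mathbb E[\mu_t\mid y_{<t}]\in[1/4,3/4]$. Calls reveal nothing new, since $F$ is fixed. Every wrapper satisfies

$$\sum_t\mathbb E(\hat y_t-\mu_t)^2\ge\sum_t\mathbb E(\bar\mu_t-\mu_t)^2\ge\frac3{16}\sum_t\mathbb E\,\mathrm{KL}(\mu_t\|\bar\mu_t)=\frac3{16}I(\mathbf k;\mathbf y).$$

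Let $P_{\mathbf k}$ be the law of the labels given $\mathbf k$. By Jensen's inequality and $\sum_{i\in\mathbb Z}\beta^{|i|}<14$,

$$H(\mathbf k\mid\mathbf y)\le2\,\mathbb E\log\sum_{\mathbf k'}\sqrt{\frac{P_{\mathbf k'}(\mathbf y)}{P_{\mathbf k}(\mathbf y)}}\le2\,\mathbb E\log\sum_{\mathbf k'}\beta^{\|\mathbf k-\mathbf k'\|_1}\le2J\log14 .$$

Since $H(\mathbf k)=J\log r$, we obtain $\mathcal E^*\ge cJ\log(R/J)-CJ$. Average this bound with (5). For $R/J$ above an absolute constant, the term $CJ$ is absorbed. ∎

### A.4 Proof of Theorem 2

**Step 1: Experts.** Let $H=\lceil\log_2N\rceil$. Create an expert with start $s$ for every resolution $r\in\{1,2,4,\dots,2^H\}$, every level $h\in\{0,\dots,H\}$, and every multiple $s$ of $2^h$ in $[0,N)$. It is awake on $(s,s+3r]$ if $h=0$, and on $(s+r2^h,s+3r2^h]$ otherwise.

For each pair $(r,h)$, group the experts into blocks of $r$ consecutive starts. At most four of these groups have awake members at any time. Apply Lemma 4 with all budgets equal to $(M-1)/(4(H+1)^2)$. Here $\log2K=O(H)$.

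**Step 2: A sequence of comparators.** Fix a regime $(k,k+n]$ and a resolution $r$. Put $s_h=2^h\lceil k/2^h\rceil$ and $t_0=k$, and put $t_h=s_h+r2^h$ for $h\ge1$. The times $t_h$ increase, and $t_H\ge N$.

Since $s_{h+1}\le s_h+2^h$, we have $t_{h+1}\le s_h+3r2^h$. The part of the regime in $(t_h,t_{h+1}]$ is therefore an initial part of the awake interval of expert $(r,h,s_h)$. The total regret against these experts is at most

$$C\big(rH^3/M+H^4\big).$$

**Step 3: The cost of shorter contexts.** Suppose that the oracle's context has length $i$ and the comparator's has length $i'\le i$. At level $0$ they are equal. At level $h\ge1$ we have $i'\ge r2^h$ and $i-i'<2^h$. In both cases $i\le(1+1/r)i'$.

For $1\le j<n$, put $\alpha_j=\rho(j-1)-\rho(j)\ge0$. Then $\Lambda=\sum_jj\alpha_j$. By stationarity, the comparator's additional expected loss at this step is

$$\rho(i')-\rho(i)=\sum_j\alpha_j\,\mathbf 1[i'<j\le i].$$

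For fixed $j$, the indicator requires $j\le i\le(1+1/r)(j-1)$. This allows at most $j/r$ values of $i$. The additional loss over the regime is thus at most $\Lambda/r$.

**Step 4: Choosing the resolution.** For every available $r$, the excess on the regime is at most

$$\Lambda/r+C\big(rH^3/M+H^4\big).$$

Take the largest available $r\le\sqrt{\Lambda M/H^3}$, or $r=1$ if there is none. In the latter case $\Lambda\le H^3/M$. If $r=2^H$, then $\Lambda/r\le1$. In all other cases $r$ is within a factor of two of the square root. Each case gives the stated bound. ∎

### A.5 Proof of Corollary 3

**Part (a).** The equality is orthogonality of conditional expectation.

For the inequality, condition on the change points. Each regime is exchangeable and hence stationary. Its learning curve is nonincreasing, because the posterior mean is at least as accurate as the predictor that ignores the oldest example. Also, $\rho(n-1)$ is at least the noise level $\mathbb E(y_t-f_t(x_t))^2$. Thus $\Lambda$ is at most the oracle's regret on the regime.

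The oracle predicts the conditional mean given the data and the change points, so its total expected regret is at most $\mathrm{Reg}^*$. Summing Theorem 2 over the regimes and using

$$\textstyle\mathbb E\sum\sqrt\Lambda\le\sqrt{\bar J\cdot\mathbb E\sum\Lambda}\le\sqrt{\bar J\,\mathrm{Reg}^*}$$

proves the claim.

**Part (b).** Put $d=\lfloor N/(4J)\rfloor$ and $\Delta=\lfloor\sqrt{d/(144M)}\rfloor$. If $\Delta=0$, then $\sqrt{JN/M}\le CJ$ and there is nothing to prove. Otherwise use the prior of Section A.3 with $a=2d$. Choose a $\Delta$-separated set $\mathcal P\subseteq[d]$ of size at least $d/\Delta\ge144M\Delta$.

Take $J'=\lceil J/2\rceil$ consecutive blocks of length $4d$, starting at time zero. Put a change at each boundary between blocks. Put another inside each block, at an independent uniform offset $k\in\mathcal P$. Draw all tasks independently from $\Pi$.

Fix a block and measure time from its start. With probability $1/4$, its first task is noise and its second is linear, with dimension $n$ uniform on $[2d]$. Given this, $T=k+n$ lies in $(d,2d]$ with probability $1/2$. Conditional on any such $T$, the offset $k$ is still uniform on $\mathcal P$, and $T+\Delta\le3d$. Lemma 5 therefore applies with probability $1/8$ in each block.

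Together with Step 3 of Section A.3, this gives an average excess over the oracle of at least

$$J'(\Delta/192-4)-o(1)\ge c\sqrt{JN/M}-CJ .$$

Fix a key that attains this average. This fixes $\Pi$.

Finally, there are at most $N^J$ configurations of the change points. Squared loss on $[0,1]$ is $\tfrac12$-exp-concave, so exponential weighting of the corresponding oracles loses at most $2J\log N$ against the correct one. BMA does at least as well in expectation. Subtracting this amount proves (b). ∎
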